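\documentclass[11pt,abstracton]{scrartcl}
\usepackage{amsmath,amsthm,amsfonts,amssymb,bm}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\old}{\eta^{\mathrm{old}}}
\newcommand{\new}{\eta^{\mathrm{new}}}
\def\ci{\perp\!\!\!\perp}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Measuring extremal dependence,\\ old and new}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A quantitative form of Strokorb's equivalence theorem}
\maketitle

\begin{abstract}
Strokorb showed that two blocks of a max-stable vector are independent if and only if they are independent in each of the exceedance vectors of Engelke and Hitz. This note turns the equivalence into an identity. If dependence is measured by the contraction of relative entropy, the old and the new notion give the same number: the largest conditional mass that the exponent measure puts on faces meeting both blocks. For the power divergences of order $1<p\le2$ the identity gives way to an inequality, which describes the closure of the joint range of the old and new coefficients exactly. Neither densities nor homogeneity are needed. For max-stable laws we also obtain a total variation bound whose constant does not depend on the dimension. The notation follows \cite{eh2020,st2020}.
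\end{abstract}
\vspace*{1cm}

Let $\bm X$ be a max-stable vector with standard Fr\'echet margins and exponent measure $\Lambda$ on $\cE=[0,\infty)^d\setminus\{\bm 0\}$. As in \cite{eh2020}, let $\bm Y^k$ be distributed according to the restriction of $\Lambda$ to $\{y_k>1\}$. Split $\{1,\dots,d\}$ into two non-empty blocks $A$ and $C$. Strokorb \cite{st2020} proved that
\begin{align}\label{eq:strokorb}
\bm X_A\ci\bm X_C
\quad\Longleftrightarrow\quad
\bm Y^k_A\ci\bm Y^k_C\ \text{ for all } k
\quad\Longleftrightarrow\quad
\Lambda(\bm y_A\ne\bm0,\,\bm y_C\ne\bm0)=0 .
\end{align}
The first statement is the \emph{old} notion of extremal independence and the second is the \emph{new} one. Engelke, Ivanovs and Strokorb \cite[Proposition~5.1]{eis} extended the second equivalence to non-homogeneous measures that explode at the origin. Bai and Routh \cite{br} expressed the new notion, also in its conditional form, through the Poisson process with intensity $\Lambda$. All these results concern exact independence. Our question is whether the two notions also agree on \emph{how much} dependence there is.

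We work in the following wider framework. The measure $\Lambda$ is any Borel measure on $\cE$ that is finite on sets bounded away from $\bm0$ and satisfies
\begin{align}\label{eq:explode}
\Lambda(y_k>0)=\infty\qquad\text{for all }k\in A .
\end{align}
Write $\Lambda(\bm x)=\Lambda(\cE\setminus[\bm0,\bm x])$. For $s>0$ let $\bm X(s)$ have distribution function $\exp(-s\Lambda(\bm x))$. For $u>0$ with $\Lambda(y_k>u)>0$ let $\bm Y^{k,u}$ follow the normalised restriction of $\Lambda$ to $\{y_k>u\}$. We denote by $\Lambda_I$ the marginal of $\Lambda$ on $\cE_I=[0,\infty)^I\setminus\{\bm0\}$, and by
\begin{align*}
\pi(\bm y_A)=\Lambda(\bm y_C\ne\bm0\mid\bm y_A)
\end{align*}
the density of $\Lambda(\bm y_A\in\cdot\,,\ \bm y_C\neq\bm0)$ with respect to $\Lambda_A$.

Dependence will be measured by the strong data processing constants of \cite{ag,ra}. Put
\begin{align*}
\varphi_1(x)=x\log x-x+1,\qquad \varphi_p(x)=\frac{x^p-1-p(x-1)}{p(p-1)}\quad(1<p\le2),
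\end{align*}
so that $\varphi_p(1)=\varphi_p'(1)=0$ and $\varphi_p''(x)=x^{p-2}$. For random elements $U,V$ let $\eta_p(U\to V)$ be the smallest $\eta\ge0$ such that
\begin{align}\label{eq:sdpi}
\EE\,\varphi_p(\EE[F\mid V])\le\eta\;\EE\,\varphi_p(F)
\end{align}
for all $\sigma(U)$-measurable $F\ge0$ with $\EE F=1$ and $\EE\varphi_p(F)<\infty$. This number lies in $[0,1]$ and vanishes exactly when $U\ci V$. For $p=1$ it is the largest fraction of the relative entropy of a change in the law of $U$ that is passed on to $V$. For $p=2$ it is the squared maximal correlation. We set
\begin{align*}
\old_p=\sup_{s}\,\eta_p\big(\bm X_A(s)\to\bm X_C(s)\big),\qquad
\new_{p,k}=\sup_{u}\,\eta_p\big(\bm Y^{k,u}_A\to\bm Y^{k,u}_C\big).
\end{align*}
In the max-stable case $\bm X(s)$ has the law of $s\bm X$ and $\bm Y^{k,u}$ that of $u\bm Y^k$. The suprema then disappear, leaving $\old_p=\eta_p(\bm X_A\to\bm X_C)$ and $\new_{p,k}=\eta_p(\bm Y^k_A\to\bm Y^k_C)$.

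\paragraph{Theorem 1.} {\itshape Let $\Lambda$ satisfy \eqref{eq:explode}.
\begin{enumerate}[(a)]
\item For relative entropy, the old and the new dependence are equal:
\begin{align*}
\old_1\;=\;\max_{k\in A}\,\new_{1,k}\;=\;\|\pi\|_{L^\infty(\Lambda_A)} .
\end{align*}
\item Let $1<p\le2$ and $\psi(x)=x^{1/(p-1)}/(1-x^{1/(p-1)})$, with $\psi(1)=\infty$. Then
\begin{align}\label{eq:range}
\psi(\old_p)\le\sum_{k\in A}\psi(\new_{p,k}).
\end{align}
\item For each $1<p\le2$ and each choice of $A$ and $C$, the vectors $(\old_p,(\new_{p,k})_{k\in A})$ of max-stable laws are dense in the subset of $[0,1]^{1+|A|}$ defined by \eqref{eq:range}.
\end{enumerate}}

The equivalence \eqref{eq:strokorb} is the case of (a) in which the common value is zero, applied once as it stands and once with $A$ and $C$ exchanged. For a bivariate max-stable law, $\pi$ is constant and (a) reads
\begin{align*}
\eta_1(X_1\to X_2)=\eta_1(Y^1_1\to Y^1_2)=\Lambda(y_1>1,\,y_2>0).
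\end{align*}
For $p>1$, part (b) is a quantitative form of ``new $\Rightarrow$ old''. By (c) it cannot be improved, and no positive lower bound for $\old_p$ in terms of the $\new_{p,k}$, $k\in A$, exists.

In the max-stable case, ``new $\Rightarrow$ old'' is also stable when each $\bm Y^k$ is only nearly independent on product sets. Let
\begin{align*}
\alpha_k=\sup_{S,T}\big|\PP(\bm Y^k_A\in S,\bm Y^k_C\in T)-\PP(\bm Y^k_A\in S)\,\PP(\bm Y^k_C\in T)\big|.
\end{align*}
Let $\beta$ be the total variation distance (the largest difference on a Borel set) between the law of $\bm X$ and the product of the laws of $\bm X_A$ and $\bm X_C$.

\paragraph{Theorem 2.} {\itshape If $\bm X$ is max-stable with standard Fr\'echet margins, then for all $\bm x>\bm0$
\begin{align*}
\Lambda_A(\bm x_A)+\Lambda_C(\bm x_C)-\Lambda(\bm x)\le3\sum_{k=1}^d\frac{\alpha_k}{x_k},
\qquad\text{and}\qquad
\beta\le6\sum_{k=1}^d\alpha_k .
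\end{align*}
Whenever $|A|=|C|$, the constant $6$ cannot be replaced by a number below $1$.}

\bigskip

The closest quantitative results treat the old side alone. Dombry and Eyi-Minko \cite{dem} bound $\beta$ in terms of $\Lambda$, and their bound is used in the proof of Theorem~2. B\"ucher and Staud \cite{bs} compute the maximal correlation of the bivariate Marshall--Olkin law. Chang and Chen \cite{cc} express the maximal correlation of bivariate L\'evy processes and stable vectors through an $L^2$ operator norm attached to the L\'evy measure. Our proof of Theorem~1 passes through a similar formula for $\old_p$, with an $L^p$ norm, for all $p\in[1,2]$. Its endpoint $p=2$ is the counterpart for maxima of their result, and serves here only as a tool.

\bigskip

To introduce this norm, fix $p\in[1,2]$, let $q\in[2,\infty]$ be the conjugate exponent and write $\varphi=\varphi_p$. The measures $\Lambda_A$ and $\Lambda_C$ are $\sigma$-finite, so there are probability kernels $K$ and $L$ with
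\begin{align*}
\Lambda(\mathrm{d}\bm y)&=\Lambda_C(\mathrm{d}\bm y_C)\,K(\bm y_C,\mathrm{d}\bm y_A)\quad\text{on }\{\bm y_C\ne\bm0\},\\
\Lambda(\mathrm{d}\bm y)&=\Lambda_A(\mathrm{d}\bm y_A)\,L(\bm y_A,\mathrm{d}\bm y_C)\quad\text{on }\{\bm y_A\ne\bm0\}.
\end{align*}
All functions are Borel, and functions on $\cE_A$ or $\cE_C$ are given the value $0$ at the origin. Then $\pi=L(\cdot,\cE_C)$, and for $f,g\ge0$
\begin{align}\label{eq:dual}
\int g\,Kf\dd\Lambda_C=\int f(\bm y_A)\,g(\bm y_C)\,\Lambda(\mathrm{d}\bm y)=\int f\,Lg\dd\Lambda_A .
\end{align}

It is enough to check \eqref{eq:sdpi} for $F$ with values in a compact subset of $(0,\infty)$. Indeed, a general $F$ is the $L^1$-limit of $(1-1/n)\EE[F\mid\mathcal H_n]+1/n$, where the finite $\sigma$-fields $\mathcal H_n$ increase to $\sigma(F)$. This replacement does not increase the right-hand side of \eqref{eq:sdpi}, and Fatou's lemma applies on the left. The three lemmas below do not use \eqref{eq:explode}.

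\paragraph{Lemma 1/Definition.} {\itshape For $N\ge0$ the three conditions below are equivalent. The smallest $N$ satisfying them is at most $1$ and is denoted by $N_p(\Lambda)$.
\begin{enumerate}[(i)]
\itemsep0mm
\item $\int(Kf)^p\dd\Lambda_C\le N\int f^p\dd\Lambda_A$ for all $f\ge0$.
\item If $p=1$: $\pi\le N$ holds $\Lambda_A$-almost everywhere.\\
If $p>1$: $\int(Lg)^q\dd\Lambda_A\le N^{1/(p-1)}\int g^q\dd\Lambda_C$ for all $g\ge0$.
\item $\int\varphi(1+Kh)\dd\Lambda_C\le N\int\varphi(1+h)\dd\Lambda_A$ for all bounded $h>-1$.
\end{enumerate}}

\begin{proof}[Proof of Lemma 1]
Jensen's inequality gives (i) with $N=1$. By \eqref{eq:dual} and duality, (i) and (ii) are equivalent.

Suppose (iii). Take $h=\lambda f$ with $f\ge0$ bounded and compactly supported in $\cE_A$, divide by $\varphi(1+\lambda)$ and let $\lambda\to\infty$. Since $\varphi(1+\lambda x)/\varphi(1+\lambda)\to x^p$, Fatou's lemma on the left and dominated convergence on the right give (i) for such $f$. Monotone convergence gives it for all $f\ge0$.

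Now suppose (i). For $p=2$ we have $\varphi(1+x)=x^2/2$, and (iii) follows from $|Kh|\le K|h|$. For $1\le p<2$ and $x>-1$ we use Euler's integral in the form
\begin{align*}
\varphi(1+x)=\kappa\,x^2\int_0^1\frac{(1-t)^p\,t^{1-p}}{1+xt}\dd t,\qquad \kappa=\frac1{\Gamma(p+1)\Gamma(2-p)} .
\end{align*}
To verify it, note that both sides are analytic on $(-1,\infty)$ and have the Taylor series
\begin{align*}
\sum_{n\ge0}(-1)^n\frac{\Gamma(n+2-p)}{\Gamma(2-p)\,(n+2)!}\,x^{n+2}
\end{align*}
at $0$. The substitution $a=|x|t$ turns the identity into
\begin{align}\label{eq:mixture}
\varphi(1+x)=\kappa\int_0^\infty(x-a)_+^p\,\frac{a^{1-p}}{1+a}\dd a+\kappa\int_0^1(-x-a)_+^p\,\frac{a^{1-p}}{1-a}\dd a .
\end{align}
For $a>0$, Jensen's inequality gives $(\pm Kh-a)_+\le K\big((\pm h-a)_+\big)$. Hence, by (i),
\begin{align*}
\int(\pm Kh-a)_+^p\dd\Lambda_C\le N\int(\pm h-a)_+^p\dd\Lambda_A .
\end{align*}
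Integrating over $a$ with the positive weights in \eqref{eq:mixture} yields (iii).
\end{proof}

\begin{remark}
The proof of ``(i) $\Rightarrow$ (iii)'' applies to any probability kernel between two $\sigma$-finite measure spaces. It will be used in that form for Theorem~1(c).
\end{remark}

The next lemma provides all our lower bounds, for the old and the new coefficients alike.

\paragraph{Lemma 2.} {\itshape Let $M$ be a measure on $\cE$ that is finite on sets bounded away from $\bm0$. Let $\bm Z^n$ be random vectors in $[0,\infty)^d$ and let $t_n\to\infty$. Suppose that $t_n\,\EE h(\bm Z^n)\to\int h\dd M$ for every bounded continuous $h$ vanishing near $\bm0$. Then
\begin{align*}
N_p(M)\le\sup_n\,\eta_p(\bm Z^n_A\to\bm Z^n_C).
\end{align*}}

\begin{proof}[Proof of Lemma 2]
Call the supremum $\eta$. Let $f,g\ge0$ be continuous with compact support in $\cE_A$ and $\cE_C$, respectively, with $\int f\dd M_A>0$ and $g\le1$. For large $n$ put
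\begin{align*}
U=f(\bm Z^n_A),\qquad V=g(\bm Z^n_C),\qquad F=U/\EE U,\qquad G=\EE[F\mid\bm Z^n_C].
\end{align*}
Then $\EE[GV]=\EE[UV]/\EE U$, and $t_n\EE U$ has a finite positive limit.

Let $p>1$. By \eqref{eq:sdpi} we have $\EE G^p\le\eta\,\EE F^p+1$, so H\"older's inequality gives
\begin{align*}
t_n\EE[UV]\le\big(\eta\,t_n\EE U^p+t_n(\EE U)^p\big)^{1/p}\big(t_n\EE V^q\big)^{1/q}.
\end{align*}
Since $t_n(\EE U)^p\to0$, we obtain
\begin{align*}
\int f(\bm y_A)g(\bm y_C)\,M(\mathrm{d}\bm y)\le\eta^{1/p}\,\|f\|_{L^p(M_A)}\,\|g\|_{L^q(M_C)} .
\end{align*}
By scaling and density this extends to all non-negative $f\in L^p(M_A)$ and $g\in L^q(M_C)$. In view of \eqref{eq:dual}, this is condition (i) for $M$ with $N=\eta$.

Let $p=1$. Apply Young's inequality $xy\le\varphi_1(x)+e^y-1$ with $x=G$ and $y=V\log t_n$. Together with \eqref{eq:sdpi} it gives
\begin{align*}
\EE[GV]\,\log t_n\le\eta\,\EE[F\log F]+t_n\PP(V>0).
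\end{align*}
Here $\EE[F\log F]\le\log(\|f\|_\infty/\EE U)=\log t_n+O(1)$. Also $t_n\PP(V>0)=O(1)$, because the indicator of $\{g(\bm y_C)>0\}$ is dominated by a bounded continuous function vanishing near $\bm0$. Dividing by $\log t_n$ and passing to the limit, we find
\begin{align*}
\int f(\bm y_A)g(\bm y_C)\,M(\mathrm{d}\bm y)\le\eta\int f\dd M_A .
\end{align*}
Letting $g\uparrow1$ on $\cE_C$ and using density in $L^1(M_A)$, we again obtain (i) with $N=\eta$.
\end{proof}

For the upper bound we lift condition (iii) from a single point to a Poisson process. The interpolation formula \eqref{eq:entropy} and the convexity used with it are familiar from modified logarithmic Sobolev inequalities, see \cite{wu,ch}. The simplest instance of the resulting contraction is that of relative entropy under the thinning of a Poisson variable \cite{yu}.

\paragraph{Lemma 3.} {\itshape For every $s>0$ we have $\eta_p(\bm X_A(s)\to\bm X_C(s))\le N_p(\Lambda)$.}

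\begin{proof}[Proof of Lemma 3]
Since $N_p(s\Lambda)=N_p(\Lambda)=:N$, we may take $s=1$. For $u,v>0$ let
\begin{align}
b(v,u)&=\varphi(v)-\varphi(u)-\varphi'(u)(v-u)=u^p\varphi(v/u)\notag\\
&=\int_0^1\frac{(1-t)(v-u)^2}{(u+t(v-u))^{2-p}}\dd t.\label{eq:bregman}
\end{align}
The function $(x,w)\mapsto x^2/w$ is convex and non-increasing in $w>0$, and $w\mapsto w^{2-p}$ is concave. Hence $b$ is jointly convex.

\emph{An entropy formula.} Let $(\Pi_t)_{t\ge0}$ start from the empty configuration and collect Poisson points at a finite rate $\mu$, so that $\Pi_t$ has intensity $t\mu$. This is a Markov process with the bounded generator $\mathcal AF(\omega)=\int(F(\omega+\delta_y)-F(\omega))\,\mu(\mathrm{d}y)$. Let $F$ take values in a compact subset of $(0,\infty)$, with $\EE F(\Pi_1)=1$, and put $F_t(\omega)=\EE F(\omega+\Pi_{1-t})$. Then $\partial_tF_t=-\mathcal AF_t$, so the derivative of $\EE\varphi(F_t(\Pi_t))$ is the expectation of $\mathcal A(\varphi\circ F_t)-\varphi'(F_t)\mathcal AF_t$ at $\Pi_t$. Since $F_0(\Pi_0)=1$, integration gives
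\begin{align}\label{eq:entropy}
\EE\varphi(F(\Pi_1))=\int_0^1\EE\int b\big(F_t(\Pi_t+\delta_y),F_t(\Pi_t)\big)\,\mu(\mathrm{d}y)\dd t .
\end{align}

\emph{Truncated projections.} Now collect points $\bm y$ at rate $\Lambda$, and realise $\bm X(1)$ as the componentwise maximum of those present at time $1$. Fix $\varepsilon>0$ and let $\|\cdot\|$ be the maximum norm. For $I\in\{A,C\}$ let $\Pi^I_t$ consist of the projections $\bm y_I$ with $\|\bm y_I\|>\varepsilon$ collected up to time $t$. Its rate $\mu_I$ is the restriction of $\Lambda_I$ to $\{\|\bm y_I\|>\varepsilon\}$, which is finite.

By the marking theorem, the law of $\Pi^A_t$ given $\Pi^C_t=\omega$ is that of the following configuration $\Xi_t(\omega)$. Replace each point $\bm z$ of $\omega$ independently by a point with law $K(\bm z,\cdot)$, add an independent Poisson process on $\cE_A$ with intensity $t\Lambda(\bm y_A\in\cdot\,,\|\bm y_C\|\le\varepsilon)$, and delete all points of norm at most $\varepsilon$.

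Let $F$ be a function of $\Pi^A_1$ as in \eqref{eq:entropy}, and put $G(\omega)=\EE F(\Xi_1(\omega))$, so that $G(\Pi^C_1)=\EE[F(\Pi^A_1)\mid\Pi^C_1]$. Define $F_t$ with the rate $\mu_A$ and $G_t$ with the rate $\mu_C$. The configuration $\Xi_1(\omega+\Pi^C_{1-t})$ is distributed as the independent sum of $\Xi_t(\omega)$ and $\Pi^A_{1-t}$. With $\xi=\Xi_t(\omega)$ we therefore have
\begin{align*}
G_t(\omega)=\EE F_t(\xi),\qquad G_t(\omega+\delta_{\bm z})=\EE\big[F_t(\xi)\,(1+Kh_{t,\xi}(\bm z))\big],
\end{align*}
where $h_{t,\xi}(\bm y_A)=F_t(\xi+\delta_{\bm y_A})/F_t(\xi)-1$ if $\|\bm y_A\|>\varepsilon$, and $h_{t,\xi}(\bm y_A)=0$ otherwise. Jensen's inequality for $b$, followed by Lemma~1(iii), gives
\begin{align*}
\int b\big(G_t(\omega+\delta_{\bm z}),G_t(\omega)\big)\,\mu_C(\mathrm{d}\bm z)
&\le\EE\Big[F_t(\xi)^p\int\varphi(1+Kh_{t,\xi})\dd\Lambda_C\Big]\\
&\le N\,\EE\Big[F_t(\xi)^p\int\varphi(1+h_{t,\xi})\dd\Lambda_A\Big]\\
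&=N\,\EE\int b\big(F_t(\xi+\delta_{\bm y_A}),F_t(\xi)\big)\,\mu_A(\mathrm{d}\bm y_A).
\end{align*}
Average over $\omega=\Pi^C_t$, so that $\xi$ has the law of $\Pi^A_t$, and integrate over $t$. Using \eqref{eq:entropy} on both sides, we obtain
\begin{align}\label{eq:truncated}
\EE\varphi\big(\EE[F(\Pi^A_1)\mid\Pi^C_1]\big)\le N\,\EE\varphi(F(\Pi^A_1)).
\end{align}

\emph{Removing the truncation.} Let $\mathcal F_n$ and $\mathcal G_n$ be generated by $\Pi^A_1$ and $\Pi^C_1$ for $\varepsilon=1/n$. They increase to $\sigma$-fields $\mathcal F_\infty\supset\sigma(\bm X_A(1))$ and $\mathcal G_\infty\supset\sigma(\bm X_C(1))$. Let $H$ be a function of $\bm X_A(1)$ with mean $1$ and values in a compact subset of $(0,\infty)$, and put $H_n=\EE[H\mid\mathcal F_n]$. By \eqref{eq:truncated} and Jensen's inequality, $\EE\varphi(\EE[H_n\mid\mathcal G_n])\le N\,\EE\varphi(H)$. By martingale convergence, $\EE[H_n\mid\mathcal G_n]\to\EE[H\mid\mathcal G_\infty]$ boundedly and in $L^1$. Hence
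\[
\EE\varphi\big(\EE[H\mid\bm X_C(1)]\big)\le\EE\varphi\big(\EE[H\mid\mathcal G_\infty]\big)\le N\,\EE\varphi(H).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem 1]
We first identify the old coefficient. Let $h$ be bounded, continuous and zero on $\{\|\bm y\|\le\varepsilon\}$. In the Poisson representation of $\bm X(s)$, let $\bm X'(s)$ be the maximum of the points of norm at most $\varepsilon$. It tends to $\bm0$ in probability as $s\to0$. If there is no larger point, then $h(\bm X(s))=0$, and two or more larger points occur with probability $O(s^2)$. Thus, as $s\to0$,
\begin{align*}
s^{-1}\EE h(\bm X(s))=e^{-s\Lambda(\|\bm y\|>\varepsilon)}\int_{\|\bm y\|>\varepsilon}\EE h(\bm y\vee\bm X'(s))\,\Lambda(\mathrm{d}\bm y)+O(s)\longrightarrow\int h\dd\Lambda .
\end{align*}
So Lemma~2 applies to $\bm Z^n=\bm X(1/n)$ with $t_n=n$. Together with Lemma~3 it shows that
\begin{align}\label{eq:old}
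\old_p=N_p(\Lambda).
\end{align}

We turn to the new coefficients. For $k\in A$ let $\Lambda^k$ be the restriction of $\Lambda$ to $\{y_k>0\}$, and let $m_k$ be the essential supremum of $\pi$ on $\{y_k>0\}$. We claim that
\begin{align}\label{eq:new}
N_p(\Lambda^k)\le\new_{p,k}\le m_k .
\end{align}
The first inequality is Lemma~2 for $\bm Z^n=\bm Y^{k,1/n}$ and $t_n=\Lambda(y_k>1/n)$, which tends to infinity by \eqref{eq:explode}.

For the second, note that a restriction on $y_k$ does not change the kernel $L$, because $k\in A$. Almost everywhere on $\{y_k>0\}$ we can write $L=(1-m_k)\delta_{\bm0}+m_kL'$ with a probability kernel $L'$. Now the usual Doeblin argument applies (compare \cite{ra}). Let $P$ be the law of $\bm Y^{k,u}_A$, and put $D(Q\|P)=\int\varphi(\mathrm{d}Q/\mathrm{d}P)\dd P$ for probability measures $Q\ll P$. Joint convexity of $D$ and the data processing inequality give
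\begin{align*}
D(QL\|PL)\le m_k\,D(QL'\|PL')\le m_k\,D(Q\|P).
\end{align*}
This is \eqref{eq:sdpi} with $\eta=m_k$, and \eqref{eq:new} follows.

\medskip
\emph{Part (a).} By Lemma~1(ii), $N_1(\Lambda)=\|\pi\|_{L^\infty(\Lambda_A)}$ and $N_1(\Lambda^k)=m_k$. Hence $\old_1=\|\pi\|_{L^\infty(\Lambda_A)}$ by \eqref{eq:old}, and $\new_{1,k}=m_k$ by \eqref{eq:new}. The sets $\{y_k>0\}$, $k\in A$, cover $\cE_A$, so $\max_km_k=\|\pi\|_{L^\infty(\Lambda_A)}$.

\medskip
\emph{Part (b).} Put $z_k=(\new_{p,k})^{1/(p-1)}$ and $\sigma=\sum_{k\in A}z_k/(1-z_k)$. We may assume that $\sigma<\infty$. Let $g\in L^q(\Lambda_C)$ be non-negative. By \eqref{eq:new} and Lemma~1(ii) for $\Lambda^k$,
\begin{align*}
\int_{y_k>0}(Lg)^q\dd\Lambda_A\le z_k\int g^q\dd\Lambda^k_C=z_k\int_{y_k>0}L(g^q)\dd\Lambda_A .
\end{align*}
The function $\Delta=L(g^q)-(Lg)^q$ is non-negative by Jensen's inequality. Therefore
\begin{align*}
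\int_{y_k>0}(Lg)^q\dd\Lambda_A\le\frac{z_k}{1-z_k}\int\Delta\dd\Lambda_A .
\end{align*}
Summing over $k\in A$, we find that $J=\int(Lg)^q\dd\Lambda_A$ satisfies
\begin{align*}
J\le\sigma\int\Delta\dd\Lambda_A\le\sigma\Big(\int g^q\dd\Lambda_C-J\Big).
\end{align*}
By Lemma~1(ii) and \eqref{eq:old} this means $(\old_p)^{1/(p-1)}\le\sigma/(1+\sigma)$, which is \eqref{eq:range}.

\medskip
\emph{Part (c).} Repeating a coordinate in $C$ changes no coefficient, so we take $C=\{c\}$. Rescaling coordinates changes none either, so the homogeneous measures below need not have standard margins.

Adding a multiple of $r^{-2}\dd r$ on the $c$-axis leaves $\Lambda_A$, $L$ and the $\bm Y^k$, $k\in A$, unchanged, and multiplies $\Lambda_C$ by an arbitrary factor $\gamma\ge1$. By Lemma~1(ii) and \eqref{eq:old} it multiplies $\old_p$ by $\gamma^{1-p}$. As $\psi:[0,1]\to[0,\infty]$ is a homeomorphism, it now suffices to solve the following problem. Given $s_k\in(0,\infty)$, $k\in A$, with sum $\sigma$, find homogeneous measures along which
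\begin{align}\label{eq:goal}
\psi(\new_{p,k})\to s_k\quad\text{for all }k\in A,\qquad\psi(\old_p)\to\sigma .
\end{align}

If $A=\{k\}$, put $m=\psi^{-1}(s_k)$ and $\int h\dd\Lambda=\int_0^\infty\big(m\,h(r,r)+(1-m)\,h(r,0)\big)r^{-2}\dd r$. Then $\Lambda^k=\Lambda$ and $N_p(\Lambda)=m_k=m$. By \eqref{eq:old} and \eqref{eq:new}, $\old_p=\new_{p,k}=m$.

Let $|A|\ge2$. For $\theta>0$ let $R$ satisfy $\PP(R>x)=x^{-1-\theta}$ for $x\ge1$. With the unit vectors $\bm e_k$ and $\bm1=(1,\dots,1)$ in $[0,\infty)^A$, define $\Lambda$ by
\begin{align*}
\int h\dd\Lambda=\int_0^\infty\Big(\sum_{k\in A}s_k\,h(r\bm e_k,r)+\EE\,h(rR\bm1,r)\Big)r^{-2}\dd r .
\end{align*}
Here $\Lambda_C(\mathrm{d}r)=(1+\sigma)r^{-2}\dd r$ and $Lg(r\bm e_k)=g(r)$. Hence $\int(Lg)^q\dd\Lambda_A\ge\frac{\sigma}{1+\sigma}\int g^q\dd\Lambda_C$, and so $\psi(\old_p)\ge\sigma$ for every $\theta$. In view of \eqref{eq:range}, the convergence \eqref{eq:goal} follows once we show that
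\begin{align}\label{eq:limsup}
\limsup_{\theta\to0}\,\new_{p,k}\le z^{p-1},\qquad\text{where } z=s_k/(1+s_k).
\end{align}

Let $\nu$ be the restriction of $\Lambda$ to $\{y_k>1\}$. Its normalising constant cancels in \eqref{eq:sdpi}. The marginal $\nu_A$ equals $s_kr^{-2}\dd r$ on $\{r\bm e_k:r>1\}$ and $(1+1/\theta)r^{-2}\dd r$ on $\{r\bm1:r>1\}$. The marginal $\nu_C$ has mass $1/\theta$ on $(0,1]$ and equals $(1+s_k)r^{-2}\dd r$ on $(1,\infty)$. Under $\nu$, the conditional mean of a function $h(\bm y_A)$ given $y_c=r$ is the constant $\EE h(R\bm1)$ for $r\le1$, since $R$ is Pareto distributed. For $r>1$ it is
\begin{align*}
Sh(r)=z\,h(r\bm e_k)+(1-z)\,\EE\,h(rR\bm1).
\end{align*}
As an operator from $L^p(\nu_A)$ to $L^p((1,\infty),\nu_C)$, the first summand has norm $z^{1/q}$. For the second, note that $(1-z)^p(1+s_k)\le1$ and $\EE R^{1/p}\le q$. For $h\ge0$, Minkowski's inequality bounds its norm by
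\begin{align*}
\EE\Big(\int_1^\infty h(rR\bm1)^p\,\frac{\mathrm{d}r}{r^2}\Big)^{1/p}
\le\EE R^{1/p}\,\Big(\int_1^\infty h(r\bm1)^p\,\frac{\mathrm{d}r}{r^2}\Big)^{1/p}
\le q\,\theta^{1/p}\|h\|_{L^p(\nu_A)} .
\end{align*}
Now let $h>-1$ be bounded with $\int h\dd\nu_A=0$. By the remark after Lemma~1,
\begin{align*}
I_1:=\int_{(1,\infty)}\varphi(1+Sh)\dd\nu_C\le\big(z^{1/q}+q\theta^{1/p}\big)^p\int\varphi(1+h)\dd\nu_A .
\end{align*}
It remains to bound the contribution $I_0=\varphi(1+v)/\theta$ of $(0,1]$, where $v=\EE h(R\bm1)$. Let $w$ be the $\nu_C$-average of $Sh$ over $(1,\infty)$ and put $\delta=\theta(1+s_k)$. Since $h$ has mean zero, $v=-\delta w$, and so $-1<w<1/\delta$. Jensen's inequality and $\varphi''(x)=x^{p-2}$ give
\begin{align*}
I_1\ge(1+s_k)\,\varphi(1+w)\ge\tfrac12(1+s_k)(1+1/\delta)^{p-2}w^2 .
\end{align*}
On the other hand, \eqref{eq:bregman} and $1+tv\ge1-t$ show that $\varphi(1+v)\le v^2$. Hence
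\begin{align*}
I_0\le\delta(1+s_k)w^2\le2\delta^{p-1}(1+\delta)^{2-p}I_1 .
\end{align*}
Altogether, $\new_{p,k}\le\big(1+2\delta^{p-1}(1+\delta)^{2-p}\big)\big(z^{1/q}+q\theta^{1/p}\big)^p$. Since $p>1$, this tends to $z^{p-1}$ as $\theta\to0$, which proves \eqref{eq:limsup}.
\end{proof}

\begin{remark}
Condition \eqref{eq:explode} cannot be dropped: for a point mass at $(1,1)$ we have $\old_p=1$ and $\new_{p,1}=0$. If $y_k>0$ holds $\Lambda$-almost everywhere for some $k\in A$, as it does for the measures with a Lebesgue density in \cite{eh2020}, then $\Lambda^k=\Lambda$. In that case \eqref{eq:old} and \eqref{eq:new} give $\old_p\le\new_{p,k}$ for this single $k$.
\end{remark}

\begin{proof}[Proof of Theorem 2]
Fix $\bm x>\bm0$ and put $\ell_I(\bm y)=\max_{j\in I}y_j/x_j$ for $I\in\{A,C\}$. As in \cite{st2020}, the left-hand side of the first inequality equals $\Lambda(\mathcal S(\bm x))$, where $\mathcal S(\bm x)=\{\ell_A>1,\ \ell_C>1\}$.

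Let $k\in A$ and $t>0$. By homogeneity, the event $\{Y^k_k>2\}$ has probability $1/2$, and conditionally on it $\bm Y^k$ has the law of $2\bm Y^k$. The covariance of the indicators of this event and of $\{\ell_C(\bm Y^k)>2t\}$ is therefore $\frac12\PP(t<\ell_C(\bm Y^k)\le2t)$, and it is at most $\alpha_k$. Taking $t=1/u$ and using homogeneity again, we get
\begin{align*}
\Lambda(y_k>u,\ 1<\ell_C\le2)\le2\alpha_k/u\qquad\text{for all }u>0 .
\end{align*}
The same bound holds for $k\in C$ with $\ell_A$ in place of $\ell_C$. The set $\mathcal S(\bm x)\setminus\mathcal S(2\bm x)$ is the union of $\{\ell_A>1,\ 1<\ell_C\le2\}$ and $\{\ell_C>2,\ 1<\ell_A\le2\}$. Hence
\begin{align*}
\tfrac12\Lambda(\mathcal S(\bm x))=\Lambda\big(\mathcal S(\bm x)\setminus\mathcal S(2\bm x)\big)\le2\sum_{k\in A}\frac{\alpha_k}{x_k}+\sum_{k\in C}\frac{\alpha_k}{x_k}.
\end{align*}
Adding the inequality with $A$ and $C$ exchanged proves the first claim.

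For a finite index set, \cite[Theorem~2.1]{dem} states that
\begin{align*}
\beta\le2\int\PP\big(y_a\ge X_a\text{ for some }a\in A,\ \ y_c\ge X_c\text{ for some }c\in C\big)\,\Lambda(\mathrm{d}\bm y).
\end{align*}
The hyperplanes $\{y_k=x\}$, $x>0$, are $\Lambda$-null, so the right-hand side equals $2\,\EE\Lambda(\mathcal S(\bm X))$. As $\EE[1/X_k]=1$, the first claim gives $\beta\le6\sum_k\alpha_k$.

Finally, let $|A|=|C|=n$ and match the two blocks in pairs. Let the pairs be independent copies of $(\chi Z\vee(1-\chi)Z',\ \chi Z\vee(1-\chi)Z'')$, where $Z,Z',Z''$ are independent standard Fr\'echet variables and $0<\chi<1$. The two members of a pair coincide with probability $\chi/(2-\chi)$, whereas ties have probability zero under the product law. So $\beta\ge1-(1-\chi/2)^n$.

In $\bm Y^k$, the partner of the coordinate $k$ equals $Y^k_k$ times an independent Bernoulli variable with mean $\chi$, and the coordinates outside this pair vanish. Each covariance in the definition of $\alpha_k$ is thus $\chi$ times a covariance of two indicators, so $\alpha_k\le\chi/4$. It follows that $\sum_k\alpha_k\le n\chi/2$ and $\liminf_{\chi\to0}\beta/\sum_k\alpha_k\ge1$.
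\end{proof}

\begin{thebibliography}{99}
\small
\itemsep0mm
\bibitem{ag} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4 (1976), 925--939.
\bibitem{br} S.~Bai and V.~Routh. Conditional independence under infinite measures and Poisson point processes. arXiv:2604.01399.
\bibitem{bs} A.~B\"ucher and T.~Staud. On the maximal correlation coefficient for the bivariate Marshall Olkin distribution. arXiv:2409.08661.
\bibitem{ch} D.~Chafa\"{\i}. Entropies, convexity, and functional inequalities. \emph{J. Math. Kyoto Univ.} 44 (2004), 325--363.
\bibitem{cc} Y.~Chang and Q.~Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109.
\bibitem{dem} C.~Dombry and F.~Eyi-Minko. Strong mixing properties of max-infinitely divisible random fields. \emph{Stochastic Process. Appl.} 122 (2012), 3790--3811. arXiv:1201.4645.
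\bibitem{eh2020} S.~Engelke and A.~S.~Hitz. Graphical models for extremes (with discussion). \emph{J. R. Stat. Soc. Ser. B} 82 (2020), 871--932.
\bibitem{eis} S.~Engelke, J.~Ivanovs and K.~Strokorb. Graphical models for infinite measures with applications to extremes. arXiv:2211.15769.
\bibitem{ra} M.~Raginsky. Strong data processing inequalities and $\Phi$-Sobolev inequalities for discrete channels. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3355--3389.
\bibitem{st2020} K.~Strokorb. Extremal independence old and new. arXiv:2002.07808.
\bibitem{wu} L.~Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. \emph{Probab. Theory Related Fields} 118 (2000), 427--438.
\bibitem{yu} Y.~Yu. Monotonic convergence in an information-theoretic law of small numbers. \emph{IEEE Trans. Inform. Theory} 55 (2009), 5412--5422.
\end{thebibliography}

\end{document}
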